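# Detection Thresholds of Isolation Forest: Constant on the Line, Polynomial in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Isolation Forest (iForest) ranks points by the number of random cuts needed to isolate them. Zheng et al. (2025) showed that in one dimension a marginal anomaly is ranked first once its distance from the normal points exceeds $U\kappa$. Here $U$ is the largest normal gap and $\kappa$ is the ratio of the largest gap to the smallest. This paper determines how far that guarantee can be improved and extended. In one dimension we find the exact threshold, which lies between $U$ and $1.53\,U$. In every dimension $d\ge2$ and for every $\kappa>1$, the threshold grows polynomially with the sample size $n$, even when all coordinates order the data identically. For such data the exponent is $\Theta(\ln^2\kappa)$ as $\kappa\to1$, and $1-(1+o(1))\frac{3d}{(2d-1)\ln\kappa}$ as $\kappa\to\infty$. In the regime $\kappa\ge\sqrt n$ assumed by Zheng et al., adding one coordinate raises the threshold from $\Theta(U)$ to $\Theta(nU)$.

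## 1 INTRODUCTION

Unsupervised anomaly detection offers no labels against which a detector can be tuned, so it matters which points a detector favors by design. iForest (Liu et al., 2008) is among the most widely used detectors. It splits the data recursively along random coordinates and reports the points of smallest average depth. A basic question is how far a point must lie from the rest before iForest is guaranteed to report it.

The closest work is that of Zheng et al. (2025). They derived the expected depth in one dimension and gave thresholds for marginal, central, and clustered anomalies. For higher dimensions, they proposed bounding depths through best and worst cases. Pelletier (2024) studied geometrically isolated points and large-sample limits under random and regular designs. Jain et al. (2026) refined the one-dimensional asymptotics, and Szalai and Horváth (2026) built a different multivariate detector from the one-dimensional formula. Morales et al. (2020) studied monotone planar configurations. Their Eq. (8a) equates the depth of an endpoint with the average of its depths in the two projections, but Proposition 6.1 of Zheng et al. gives four points for which these differ by $1/288$. To our knowledge, it has remained open whether this discrepancy can affect the order of the thresholds.

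This paper shows that it does. We study chains, in which all coordinates order the points identically. Chains have no irrelevant features, and their anomalies are visible in every coordinate, so they are a very favorable case for an extension. Nevertheless, a cut in one coordinate can sharply shrink the range of another. When this happens at every scale, a normal point is isolated much sooner than in any projection.

The contributions are as follows.

1. We replace the one-dimensional threshold $U\kappa$ by its optimal value, which is below $1.53\,U$ for every $\kappa$.
2. For $d\ge2$, we construct chains with very shallow normal points and prove that no chain does much better. The bounds match in order as $\kappa\to1$ and in the leading constant as $\kappa\to\infty$.
3. We deduce that all three thresholds of Zheng et al. fail by polynomial factors for $d\ge2$. For marginal anomalies, this gives a polynomial separation between iForest and $k$-Nearest Neighbor ($k$-NN).

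Section 2 fixes the setting. Section 3 bounds the depth function on chains, and Section 4 derives the thresholds. Section 5 discusses non-monotone data and limitations, and Section 6 concludes. Proofs appear in the Appendix.

## 2 PRELIMINARY

**Notations.** Let $[d]=\{1,\dots,d\}$, let $\mathbf 1$ be the all-ones vector, and let $\gamma$ be Euler's constant. For real $y>-1$, the harmonic number is
$$H_y=\int_0^\infty\frac{1-e^{-yt}}{e^t-1}\,dt .$$
It is increasing and concave, with $H_0=0$. For $y>0$ we have $H_y-H_{y-1}=1/y$, and $H_y-\ln y$ decreases to $\gamma$. For $d\ge2$ we put
$$\lambda_d=\frac{2d-1}{3d}\in\Big[\frac12,\frac23\Big).$$

**iForest.** We use the model of Zheng et al., in which trees are grown on the whole dataset $D$ without a height limit. A node with at least two points picks a non-constant coordinate uniformly. It then cuts at a uniform position in that coordinate's range within the node. The expected depth of $\mathbf z\in D$ is $\bar h(\mathbf z;D)$, or $\bar h(\mathbf z)$ for short. We say that iForest *detects* the anomalies if each has strictly smaller expected depth than every normal point.

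For $d=1$, Theorem 3.5 of Zheng et al. states that
$$\bar h(z)=\sum_g \frac{s_g}{S_g}. \tag{1}$$
The sum is over the gaps between adjacent points, $s_g$ is the length of gap $g$, and $S_g$ is the distance from $z$ to its farther end.

**Settings.** The next definition imposes their density condition on every coordinate.

**Definition 2.1.** Points $\mathbf x_0,\dots,\mathbf x_n\in\mathbb R^d$ form a *chain* if every *gap* $\mathbf x_g-\mathbf x_{g-1}$ has positive entries. Entry $j$ is the *$j$-length* of gap $g$. The chain is *$\kappa$-dense* if all these lengths lie in $[L,U]$, where $U/L=\kappa$.

Since iForest is scale invariant, we take $L=1$ and $U=\kappa$ throughout.

**Definition 2.2.** Let the normal points form a $\kappa$-dense chain $\mathbf x_0,\dots,\mathbf x_n$. A *marginal single anomaly at distance* $\theta>0$ is a point $\mathbf a$ with $\min_j(\mathbf a^{(j)}-\mathbf x_n^{(j)})=\theta$. The *threshold* $T_d(n,\kappa)$ is the supremum of $\theta$ over all such datasets in which iForest does not detect $\mathbf a$.

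**$k$-NN anomaly detectors.** The $k$-NN score of a point is its mean $L_1$ distance to its $k$ nearest neighbors. An anomaly is detected if its score exceeds every normal score.

## 3 DEPTH FUNCTION ON CHAINS

In this section, we first bound the depth of an endpoint from above. We then determine how small the depth of a normal point can be.

### 3.1 The random walk on a chain

Every cut of a chain falls in a gap, and every node consists of consecutive points. The random walk of Zheng et al. therefore takes a simple form. Fix an endpoint, and let $y_k^{(j)}$ be its distance in coordinate $j$ to the point $k$ places away. If its node has $k$ gaps, the number $k'$ remaining after one cut satisfies
$$\Pr[k'<m]=\frac1d\sum_{j=1}^d\frac{y_m^{(j)}}{y_k^{(j)}},\qquad 1\le m\le k. \tag{2}$$
Let $h_k$ be the expected number of steps from state $k$ to state $0$.

**Lemma 3.1.** *For an endpoint of any chain and any $k\ge1$,*
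$$h_k\le1+\frac1d\sum_{j=1}^d\ln\frac{y_k^{(j)}}{y_1^{(j)}}.$$
*In particular, a marginal single anomaly satisfies $\bar h(\mathbf a)\le1+\ln(1+nU/\theta)$.*

Lemma 3.1 shows that the anomaly obeys the same bound in every dimension. The growth of the threshold will come from the normal points.

### 3.2 Chains with shallow normal points

A planar example shows the mechanism. Starting at $\mathbf x_0$, take one gap $(U,U)$, then $m$ gaps $(U,L)$, then $m$ gaps $(L,U)$. Let $\kappa\to\infty$ with $m$ fixed. A cut in coordinate 1 removes the last arm, after which a cut in coordinate 2 isolates $\mathbf x_0$. The limiting depth is thus at most $4$, whereas it is $H_{m+1}$ in both projections.

For fixed $\kappa$, this saving has to be repeated at many scales.

**Definition 3.2.** An infinite chain $\mathbf x_0,\mathbf x_1,\dots$ *attains speed* $v$ if its endpoint satisfies $h_k\le(\ln k)/v+C$ for some $C\ge0$ and all $k\ge1$.

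In one dimension, every $\kappa$-dense chain has $h_k\ge\ln(k/\kappa)$ by Eq. (7) below, so no speed above $1$ is attained.

**Theorem 3.3.** *Let $d\ge2$.*

*(i) For every $\kappa>1$, some $\kappa$-dense chain attains speed $1+\min\{\ln^2\kappa,1\}/450$.*

*(ii) For all $\kappa$ large enough in terms of $d$, some $\kappa$-dense chain attains speed*
$$\lambda_d\big(\ln\kappa-\ln\ln\kappa-\ln(2e(d+1))\big).$$

Theorem 3.3 shows that arbitrarily slight unevenness can change the leading term of the depth. In part (ii), each coordinate owns one block of long gaps at each scale, and the order of the blocks is reversed between consecutive scales. The walk typically drops one scale whenever the sequence of selected coordinates changes direction. This explains $\lambda_d$, which is the growth rate of the longest alternating subsequence of a uniform random word on $d$ letters (Houdré and Restrepo, 2010). Our proofs do not use that result.

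### 3.3 A lower bound for every normal point

**Theorem 3.4.** *Fix $d\ge2$ and $\kappa\ge1$, and let*
$$\bar v=\min\{\,1+4\ln^2\kappa,\ \ \lambda_d\ln\kappa+\ln(4ed)\,\}.$$
*Every point $\mathbf z$ of a $\kappa$-dense chain with $n$ gaps satisfies*
$$\bar h(\mathbf z)\ge(1-o(1))\frac{\ln n}{\bar v},$$
*whether or not a marginal single anomaly is added. The $o(1)$ term depends only on $n,d,\kappa$.*

Theorem 3.4 shows that both the quadratic order in Theorem 3.3(i) and the constant $\lambda_d$ in Theorem 3.3(ii) are optimal. To obtain $\lambda_d$, we draw the next cut of every coordinate in advance. A cut can invalidate only those pending cuts that lie beyond it, and this ordering limits the rate of progress.

## 4 INDUCTIVE BIAS

We now turn the depth bounds into thresholds, beginning with one dimension.

### 4.1 Marginal single anomaly on the line

**Theorem 4.1.** *Let $\tau=\tau(\kappa)$ solve $H_\tau=1+\ln\kappa$. For all $n\ge1$ and $\kappa\ge1$,*
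$$U\le T_1(n,\kappa)\le\tau<e^{1-\gamma}U.$$
*Moreover, $T_1(n,\kappa)\to\tau$ as $n\to\infty$, and $\tau/U\to e^{1-\gamma}\approx1.526$ as $\kappa\to\infty$.*

Theorem 4.1 gives the best threshold valid for all sample sizes. It removes the factor $\kappa$ from Theorem 4.3 of Zheng et al. and needs no assumption on $\kappa$. Their Theorem 4.4 is presented as the necessity of $U\kappa$, but its proof treats a distance only slightly above $U$. By Theorem 4.1, no failing example exists above $\tau$.

### 4.2 Marginal single anomaly in higher dimensions

**Theorem 4.2.** *Fix $d\ge2$ and $\kappa>1$, and let $v>1$ be attained by a $\kappa$-dense chain. There is $c>0$ such that, for all large $n$,*
$$c\,n^{1-1/v}\le T_d(n,\kappa)\le n^{1-1/\bar v+o(1)}.$$
*Consequently, every limit point $\alpha$ of $\ln T_d(n,\kappa)/\ln n$ lies in $(0,1)$ and satisfies*
$$\frac{\ln^2\kappa}{451}\le\alpha\le4\ln^2\kappa\quad(\kappa\le e),\qquad\quad \alpha=1-\frac{1+o(1)}{\lambda_d\ln\kappa}\quad(\kappa\to\infty).$$

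Theorem 4.2 shows that no threshold depending only on $U$, $\kappa$, and $d$ exists. In the failing datasets, iForest run on any single coordinate detects the anomaly, by Theorem 4.1.

Zheng et al. assume that $\kappa$ is at least about $\sqrt n$, and they verify this for almost all features in a large benchmark. In that regime the threshold has the largest possible order.

**Theorem 4.3.** *For every $d\ge2$ there is $c_d>0$ such that, for all large $n$ and all $\kappa\ge\sqrt n$,*
$$c_d\,nU\le T_d(n,\kappa)\le4nU.$$

Thus the anomaly may be missed even when its distance is a constant fraction of the range of every coordinate. At $\kappa=\sqrt n$, the value $U\kappa$ is too large by a factor of order $\sqrt n$ on the line, and too small by the same order in the plane.

The behavior of $k$-NN is different.

**Proposition 4.4.** *For all $d$, $\kappa$, and $k\le n$, $k$-NN detects a marginal single anomaly whenever $\theta>(k+1)U/2$.*

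On the line, iForest matches the order of this guarantee for constant $k$ without any parameter. In the plane it is polynomially worse.

### 4.3 Central single and marginal clustered anomalies

A *central single anomaly* lies between two $\kappa$-dense chains of $(n+1)/2$ points each, separated from both by gaps $\theta\mathbf 1$. *Marginal clustered anomalies* form a $\kappa$-dense chain of $n_1$ points beginning at $\mathbf x_n+\theta\mathbf 1$.

**Theorem 4.5.** *Under the hypotheses of Theorem 4.2, there is $c>0$ such that the following hold for all large $n$.*

*(i) For odd $n$, iForest fails on some central single anomaly with $\theta=c\,n^{1-1/(2v)}$.*

*(ii) For odd $n_1\le n^{1/(2v)}$, iForest fails on some marginal clustered anomalies with $\theta=c\,n_1^2n^{1-1/v}$.*

Table 1 collects the results. Since $v>1$ is available for every $\kappa>1$, each row loses a power of $n$.

**Table 1.** Thresholds of iForest for fixed $\kappa>1$.

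| Anomaly type | $d=1$, as stated by Zheng et al. | $d\ge2$ |
|---|---|---|
| Marginal single | $U\kappa$ (optimal value: $\tau<1.53\,U$) | $\Omega(n^{1-1/v})$ |
| Central single | $\Theta(\sqrt{n\kappa})$ | $\Omega(n^{1-1/(2v)})$ |
| Marginal clustered | $\Theta(n_1^2\kappa)$ | $\Omega(n_1^2n^{1-1/v})$ |

## 5 DISCUSSIONS

**How Many Points Are Misranked**

On a chain, few normal points can precede a marginal single anomaly. Kraft's equality and Jensen's inequality give $\sum_{\mathbf z}2^{-\bar h(\mathbf z)}\le1$. By Lemma 3.1, at most $2(1+nU/\theta)^{\ln2}$ points are as shallow as the anomaly. This is $o(n)$ when $\theta\ge U$.

**A Negative Result Without Monotonicity**

Adding a vanishing fraction of points off the chain destroys this protection. Let $\mathbf e_j$ be the $j$-th unit vector.

**Proposition 5.1.** *Fix $d\ge3$ and $0<\beta<1-2/d$, and let $m=\lfloor n/\ln n\rfloor$. Take the normal points $k\mathbf 1$ for $0\le k\le n$ and $k\mathbf e_j$ for $1\le k\le m$, $j\in[d]$. Add the anomaly $\mathbf a=-n^\beta\mathbf 1$. Then*
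$$\bar h(\mathbf a)\ge(d(1-\beta)-o(1))\ln n,\qquad \bar h(k\mathbf 1)\le2\ln n+4\quad\text{for }k>m.$$

Since $d(1-\beta)>2$, almost all normal points are ranked as more anomalous than $\mathbf a$. Yet $1$-NN detects $\mathbf a$. Hariri et al. (2021) observed related axis-parallel artifacts empirically.

**Limitations**

The results concern worst-case data and trees without subsampling or a height limit. The constants are not optimized, and for $\kappa$ near $1$ the separation requires very large $n$. For a given $\kappa$ we only bracket the exponent, and Theorem 4.5 gives lower bounds only.

## 6 CONCLUSIONS

We examined how far the threshold analysis of iForest can be taken. On the line, a marginal anomaly is always detected at $1.53$ times the largest normal gap. With a second coordinate, the required distance becomes polynomial in the sample size even on monotone data. Its exponent tends to $1$ as $\kappa$ grows, at a rate that we determined with the exact constant. A multivariate guarantee of the one-dimensional strength therefore needs assumptions beyond the density ratio.

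## A Proofs in Section 3

Write $K=\ln\kappa$. We begin with two lemmas.

**Lemma A.1.** *Suppose that $V\ge0$ and that the walk (2) satisfies $\mathbb E[V(k)-V(k')]\ge\mu>0$ for all $k>k_0$. Then $h_k\le V(k)/\mu+k_0$.*

**Proof.** This is the standard additive drift argument. For $k\le k_0$, use $h_k\le k$. For larger $k$, apply induction to $h_k=1+\mathbb Eh_{k'}$. ∎

For $d\ge2$ and $r\in\{0,\dots,d\}$, define
$$\phi(r)=1-\binom{d-r}2\Big/\binom d2=\frac{r(2d-1-r)}{d(d-1)}.$$
This function is nondecreasing, with $\phi(0)=0$ and $\phi(d-1)=\phi(d)=1$.

**Lemma A.2.** *For $0\le r\le d$,*
$$\sum_{i=r}^{d-1}\phi(i)+\sum_{i=d-r}^{d-1}\big(1+\phi(i)\big)=d\big(\lambda_d+\phi(r)\big).$$

**Proof.** Put $s=d-r$. The terms $\binom{d-i}2$ in the two sums add up to $\binom{s+1}3+\binom{r+1}3=d(d^2-1-3rs)/6$. The left side therefore equals
$$d+r-\frac{d^2-1-3rs}{3(d-1)}=\frac{2d-1}3+\frac{r(2d-1-r)}{d-1}.\qquad∎$$

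### A.1 Proof of Lemma 3.1

Let $G_k=\prod_j(y_k^{(j)})^{1/d}$. By (2) and the AM–GM inequality, $\Pr[k'<m]\ge G_m/G_k$. Set $V(0)=0$ and $V(k)=1+\ln(G_k/G_1)$ for $k\ge1$. Then
$$\mathbb E[V(k)-V(k')]=\sum_{m=1}^k\big(V(m)-V(m-1)\big)\Pr[k'<m]\ge\frac{G_1}{G_k}+\sum_{m=2}^k\frac{G_m}{G_k}\ln\frac{G_m}{G_{m-1}}.$$
Since $G_m\ln(G_m/G_{m-1})\ge G_m-G_{m-1}$, the right side is at least $1$. Apply Lemma A.1 with $k_0=0$. The anomaly is an endpoint of a chain with $y_{n+1}^{(j)}/y_1^{(j)}\le1+nU/\theta$, which gives the second claim. ∎

### A.2 Proof of Theorem 3.3(i)

Let $\epsilon=\min\{K,1\}/5$. Choose $\sigma_1,\dots,\sigma_d$ so that $\lfloor d/2\rfloor$ of them equal $1$, as many equal $-1$, and any remaining one equals $0$. Define $\mathbf x_0=\mathbf 0$ and
$$\mathbf x_k^{(j)}=e^{3\epsilon}\,k\,\exp(\epsilon\sigma_j\sin\ln k).$$
The derivative of $t\exp(\epsilon\sigma_j\sin\ln t)$ lies in $[(1-\epsilon)e^{-\epsilon},(1+\epsilon)e^\epsilon]\subseteq[e^{-3\epsilon},e^{2\epsilon}]$. Hence all gap lengths lie in $[1,e^{5\epsilon}]\subseteq[1,\kappa]$.

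Fix $k$, and put $\delta_m=\sin\ln m-\sin\ln k$. By (2),
$$\mathbb E[H_k-H_{k'}]=\sum_{m=1}^k\frac{\Pr[k'<m]}m=\frac1k\sum_{m=1}^k\frac1d\sum_{j=1}^de^{\epsilon\sigma_j\delta_m}\ge1+\frac{\epsilon^2}{3k}\sum_{m=1}^k\delta_m^2.$$
The last step uses $\cosh x\ge1+x^2/2$ and $2\lfloor d/2\rfloor/d\ge2/3$.

With $r=\ln(k/m)$, we have $-\delta_m=(1-\cos r)\sin\ln k+\sin r\,\cos\ln k$. Thus $k^{-1}\sum_m\delta_m^2$ is a quadratic form in the unit vector $(\sin\ln k,\cos\ln k)$. Its matrix is a Riemann sum, which converges to
$$\int_0^\infty e^{-r}\begin{pmatrix}(1-\cos r)^2&(1-\cos r)\sin r\\(1-\cos r)\sin r&\sin^2r\end{pmatrix}dr=\begin{pmatrix}3/5&3/10\\3/10&2/5\end{pmatrix}.$$
The smaller eigenvalue is $1/2-1/\sqrt{10}>1/6$. So the drift is at least $1+\epsilon^2/18$ for all $k$ above an absolute constant. Lemma A.1 with $V(k)=H_k$ gives the claimed speed. ∎

### A.3 Proof of Theorem 3.3(ii)

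**Construction.** Let $Q\ge d+1$ be an integer with $\eta:=(d+1)Q/\kappa<1$. For $\ell\ge0$ and $p\in[d]$, *block* $(\ell,p)$ consists of the gaps with indices in $(pQ^\ell,(p+1)Q^\ell]$. The blocks are disjoint and appear in lexicographic order. The *owner* of $(\ell,p)$ is coordinate $p$ if $\ell$ is even, and coordinate $d+1-p$ if $\ell$ is odd. A gap has $j$-length $\kappa$ if it lies in a block owned by $j$, and $j$-length $1$ otherwise.

We prove that
$$h_k\le\frac{2+\log_Qk}{(1-\eta)\lambda_d}+d+1\qquad(k\ge1). \tag{3}$$

**Potential.** Assign to state $k$ the first block $(\ell,p)$ with $(p+1)Q^\ell\ge k$, and set
$$V(k)=\ell+1-\phi(d-p).$$
As $p$ runs from $1$ to $d$, this rises from $\ell$ to $\ell+1$. Hence $V$ is nonnegative and nondecreasing. Also $V(k)\le2+\log_Qk$ for $k\ge1$.

**Drift.** Let $k>d+1$, so that $\ell\ge1$, and put $r=d-p$. The selected coordinate owns a block $(\ell,q)$, where $q$ is uniform in $[d]$. Define its *target* to be $(\ell,q)$ if $q\le p$, and $(\ell-1,d+1-q)$ if $q>p$. In both cases the selected coordinate owns the target.

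If $q=p$, the cut certainly falls in or before the target. If $q\ne p$, the node contains the whole target, whose length in the selected coordinate is at least $\kappa Q^{\ell-1}$. All later gaps of the node have length $1$ in that coordinate, and there are at most $k\le(d+1)Q^\ell$ of them. So the cut falls in or before the target with probability at least $1-\eta$.

On that event, $V$ decreases by at least
$$\phi(d-q)-\phi(r)\quad\text{if }q\le p,\qquad\quad 1+\phi(q-1)-\phi(r)\quad\text{if }q>p.$$
These numbers are nonnegative, and their average over $q$ is $\lambda_d$ by Lemma A.2. Since $V$ never increases along the walk, the drift is at least $(1-\eta)\lambda_d$. Lemma A.1 gives (3).

**Choice of $Q$.** Take $Q=\lfloor\kappa/((d+1)K)\rfloor$. For large $\kappa$, we have $Q\ge d+1$, $\eta\le1/K$, and $\kappa/(2(d+1)K)\le Q\le\kappa$. Therefore
$$(1-\eta)\ln Q\ge\ln Q-1\ge K-\ln K-\ln(2e(d+1)).\qquad∎$$

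### A.4 Proof of Theorem 3.4

We follow the node containing $\mathbf z$. A gap is *normal* if it joins two normal points. Let $N$ be the number of normal gaps in the node, and let $w_j$ be their total $j$-length. Then
$$N\le w_j\le\kappa N. \tag{4}$$
We treat the two terms in $\bar v$ separately.

#### The bound with $1+4K^2$

Let $\Phi=\frac1d\sum_i\ln(w_i+\kappa)$, and suppose that $N\ge1$. For a normal gap $g$ of the node, let $p_j(g)$ be its $j$-length divided by $w_j$. Let $f_i(g)\ge0$ be the decrease of $\ln(w_i+\kappa)$ when $g$ is cut.

Gap $g$ is cut with probability at most $\frac1d\sum_jp_j(g)$, and cutting the anomaly's gap leaves $\Phi$ unchanged. So the expected decrease of $\Phi$ is at most
$$\frac1{d^2}\sum_{i,j,g}p_j(g)f_i(g)=\frac1d\sum_{i,g}p_i(g)f_i(g)+\frac1{2d^2}\sum_{i,j,g}\big(p_j(g)-p_i(g)\big)\big(f_i(g)-f_j(g)\big). \tag{5}$$

Applying (4) before and after the cut gives $|f_i(g)-f_j(g)|\le2K$. Also $p_i(g)\ge\kappa^{-2}p_j(g)$, so $\sum_g|p_i(g)-p_j(g)|\le2(1-\kappa^{-2})\le4K$. The second term of (5) is therefore at most $4K^2$.

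For the first term, cut the $i$-range of the node's normal points uniformly. Let $Yw_i$ be the length of the piece containing $\mathbf z$. If $\mathbf z$ has relative position $s\in[0,1]$ in this range, then for $y\in[0,1]$,
$$\Pr[Y\le y]=(y-s)_++(y-1+s)_+\le y.$$
Thus $\mathbb E\ln(1/Y)\le1$. The new width satisfies $w_i'+\kappa\ge Yw_i$, so
$$\sum_gp_i(g)f_i(g)\le1+\ln(1+\kappa/w_i)\le1+\kappa/N.$$

Along the whole path, $\Phi$ decreases by at least $\ln(n/\kappa)$, and steps with $N=0$ contribute nothing. Each value of $N$ occurs at most twice. For any integer $B\ge1$, the sum of $1/N$ over the steps with $N\ge1$ is thus at most $2B$ plus $1/B$ times the depth. Taking expectations,
$$\ln(n/\kappa)\le(1+4K^2+\kappa/B)\,\bar h(\mathbf z)+2\kappa B.$$
Choosing $B=\lceil\sqrt{\ln n}\,\rceil$ proves the first bound.

#### The bound with $v:=\lambda_dK+\ln(4ed)$

**Step 1: pending cuts.** At the root, draw independent positions $c_1,\dots,c_d$, each uniform on the range of its coordinate. At every step, choose $J\in[d]$ uniformly, cut at $c_J$, and move to the child containing $\mathbf z$. Keep each $c_i$ that still lies in the child's $i$-range. Redraw the others independently and uniformly on their new ranges. In particular, $c_J$ is redrawn. Let $I$ be the set of the other redrawn coordinates.

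Given the cuts executed so far, the pending cuts are independent and uniform on the current ranges. This follows by induction. The child depends only on $(J,c_J)$, and keeping or redrawing turns a uniform point of an interval into a uniform point of a given subinterval. Hence the procedure generates the correct random path.

From now on we condition on the full history, including the pending cuts. Let $R_i=|c_i-\mathbf z^{(i)}|$ if $c_i$ lies in a normal gap, and $R_i=\infty$ otherwise. Let $\xi_t\ge0$ be the least number such that $R_i\ge w_ie^{-\xi_t}$ for every cut drawn at time $t$. Given everything before these draws, a union bound gives $\Pr[\xi_t>y]\le2de^{-y}$. So $\xi_t$ has conditional mean at most $\ln(2ed)$ and bounded conditional second moment.

**Step 2: an invariant.** We maintain a set $F\subseteq[d]$ and a number $b>0$ such that
$$N\ge b,\qquad R_i\ge b\ \ (i\in F),\qquad R_i\ge\kappa b\ \ (i\notin F). \tag{6}$$
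Initially $F=[d]$ and $b=ne^{-\xi_0}$. A *collision* occurs when two pending cuts lie in the same normal gap. We stop at the first time $\zeta$ at which a collision occurs or $b<\ln^2n$. Assume $n$ is so large that $\ln^2n\ge2\kappa$.

Consider a step from a time $t<\zeta$. Mark new values by primes, and write $\xi=\xi_{t+1}$. If $c_J$ lies in a normal gap, the nearer end of that gap stays with $\mathbf z$. Hence, for all $i$,
$$w_J'\ge R_J-\kappa\ge R_J/2,\qquad w_i'\ge N'\ge R_J/(2\kappa)\ge1.$$
If $c_J$ lies in the anomaly's gap, then $N'=N$. In neither case is $\mathbf z$ isolated. We update as follows.

| Type | Executed cut | $F'$ | $b'$ |
|---|---|---|---|
| 1 | normal gap, $J\notin F$ | $F\cup I$ | $be^{-\xi}/2$ |
| 2 | normal gap, $J\in F$ | $I$ | $be^{-\xi}/(2\kappa)$ |
| 3 | anomaly's gap | $[d]$ | $be^{-\xi}/2$ |

In all three types $N'e^{-\xi}\ge b'$. So $N'\ge b'$, and every redrawn cut has $R_i'\ge b'$. In types 1 and 2 we also have $R_J'\ge R_Je^{-\xi}/2\ge\kappa b'$. Kept cuts satisfy (6) because $b'\le b$ in types 1 and 3, and $\kappa b'\le b$ in type 2. Thus (6) is preserved.

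**Step 3: drift.** Let $A_t\in\{0,1\}$ indicate whether a step of type 3 has occurred by time $t$. There is at most one such step. Define
$$X_t=-\ln b_t+K\phi(|F_t|)-KA_t.$$
With $r=|F_t|$, we have
$$X_{t+1}-X_t=\ln2+\xi_{t+1}+K\big(Z-\phi(r)\big),$$
where $Z$ equals $\phi(|F\cup I|)$, $1+\phi(|I|)$, and $0$ in types 1, 2, and 3, respectively.

Order the coordinates by increasing number of points that their pending cuts would remove from the node, breaking ties arbitrarily. Suppose that $c_J$ lies in a normal gap and $i\in I$. As there is no collision, $c_i$ lies on the same side of $\mathbf z$ in a strictly farther gap. Hence every member of $I$ precedes $J$.

If $J$ is the $s$-th coordinate outside $F$, it has $s-1$ predecessors outside $F$, so $Z\le\phi(r+s-1)$. If $J$ is the $s$-th coordinate in $F$, it has at most $d-r+s-1$ predecessors, so $Z\le1+\phi(d-r+s-1)$. Both bounds also hold in type 3, where $Z=0$.

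Averaging over $J$ and applying Lemma A.2 gives $\mathbb EZ\le\lambda_d+\phi(r)$. For $t<\zeta$, the conditional mean of $X_{t+1}-X_t$ is therefore at most $\ln2+\ln(2ed)+\lambda_dK=v$.

**Step 4: conclusion.** Let $t^*=\lfloor(\ln n-2\ln^{2/3}n)/v\rfloor$. We have $X_0=-\ln n+\xi_0+K$. The martingale part of $X_{t^*\wedge\zeta}-X_0$ has variance $O(\ln n)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$X_{t^*\wedge\zeta}\le-\ln n+vt^*+\ln^{2/3}n\le-\ln^{2/3}n.$$
On this event $\ln b_{t^*\wedge\zeta}\ge\ln^{2/3}n-K$, so $b_{t^*\wedge\zeta}\ge\ln^2n$ for large $n$.

At all times $t\le\zeta$, Step 2 gives $N\ge\ln^2n/(2\kappa)$. A fresh cut lands in a specified normal gap with probability at most $\kappa/N$. A collision thus occurs by time $t^*\wedge\zeta$ with probability at most $(t^*+1)\cdot2d^2\kappa^2/\ln^2n=o(1)$.

It follows that $\zeta>t^*$ with probability $1-o(1)$, and in that case the depth of $\mathbf z$ exceeds $t^*$. All error terms depend only on $n,d,\kappa$. ∎

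## B Proofs in Section 4

### B.1 Proof of Theorem 4.1

From $H_\kappa\le1+\ln\kappa$ we get $\tau\ge\kappa$. From $H_\tau>\gamma+\ln\tau$ we get $\tau<e^{1-\gamma}\kappa$. The limit of $\tau/\kappa$ follows from $H_\tau-\ln\tau\to\gamma$. If all gaps and $\theta$ equal $U$, the anomaly ties with $x_0$, so $T_1\ge U$.

**Sufficiency.** Let $1\le s\le\kappa$ and $S\ge s$. The chord of $H$ over $[y-1,y]$ has slope $1/y$. By concavity, shorter chords ending at $y$ have smaller slope, and longer ones have larger slope. Taking $y=S/\kappa$ and $y=S$ gives
$$H_{S/\kappa}-H_{(S-s)/\kappa}\le\frac sS\le H_S-H_{S-s}. \tag{7}$$

Let $w=x_n-x_0$, and let a normal point $z$ be at distance $p$ from $x_n$. We sum (7) in (1) and use the subadditivity of $H$ on $[0,\infty)$:
$$\bar h(z)\ge H_{p/\kappa}+H_{(w-p)/\kappa}+\frac\theta{\theta+p}\ge H_{w/\kappa}+\frac\theta{\theta+w},\qquad \bar h(a)\le1+H_{\theta+w}-H_\theta.$$
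Hence
$$\bar h(z)-\bar h(a)\ge G_w(\theta):=H_{w/\kappa}-(H_{\theta+w}-H_\theta)-\frac w{\theta+w}.$$
Since $G_w$ is strictly increasing, it suffices to show that $G_w(\tau)\ge0$.

The integral formula for $H$ gives $G_w(\tau)=\int_0^\infty(1-e^{-wt})\,u(t)\,e^{-\tau t}dt$, where
$$u(t)=\kappa\,\frac{e^{(\tau-\kappa)t}-1}t\cdot\frac t{1-e^{-\kappa t}}+\Big[\frac\kappa{1-e^{-\kappa t}}-\frac1{e^t-1}\Big]-\tau.$$
The first term is a product of nonnegative nondecreasing functions, because $\tau\ge\kappa$. The bracket has derivative
$$\frac1{4\sinh^2(t/2)}-\frac{\kappa^2}{4\sinh^2(\kappa t/2)}\ge0.$$
So $u$ is nondecreasing.

The function $u(t)e^{-\tau t}$ is integrable, and letting $w\to\infty$ gives
$$\int_0^\infty u(t)e^{-\tau t}dt=\lim_{w\to\infty}G_w(\tau)=H_\tau-\ln\kappa-1=0.$$
Apply Chebyshev's integral inequality to the nondecreasing functions $u(t)$ and $1-e^{-wt}$ under the density $\tau e^{-\tau t}$. This yields $G_w(\tau)\ge0$.

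**Necessity.** Fix $\theta<\tau$. Give length $1$ to the $m=\lfloor n/2\rfloor$ normal gaps nearest the anomaly, and length $\kappa$ to the other $m'=n-m$. By (1), as $n\to\infty$,
$$\bar h(a)=1+H_{\theta+m}-H_\theta+\sum_{i=1}^{m'}\frac\kappa{\theta+m+i\kappa}=\ln w+\gamma+1-H_\theta+o(1),$$
$$\bar h(x_0)=H_{m'}+\sum_{i=1}^m\frac1{\kappa m'+i}+\frac\theta{\theta+w}=\ln w+\gamma-\ln\kappa+o(1).$$
The difference tends to $H_\tau-H_\theta>0$, so detection fails for all large $n$. ∎

### B.2 Proofs of Theorems 4.2 and 4.5

The following lemma lets us join a chain from Theorem 3.3 to an evenly spaced one.

**Lemma B.1.** *Let $D$ be a chain beginning with $\mathbf x_0,\dots,\mathbf x_m$.*

*(i) Suppose that in each coordinate the range of $D$ is at most $\rho$ times that of $\mathbf x_0,\dots,\mathbf x_m$. Then $\bar h(\mathbf x_0;D)\le\rho+\max_{k<m}h_k$.*

*(ii) Let $D'$ consist of consecutive points of $D$ whose gaps are multiples of $\mathbf 1$. For $\mathbf z\in D'$, the depth $\bar h(\mathbf z;D)$ is at least the value (1) in a projection of $D'$.*

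**Proof.** (i) While the node of $\mathbf x_0$ contains $\mathbf x_m$, each cut falls in the first $m$ gaps with probability at least $1/\rho$. After such a cut, the state is below $m$.

(ii) Count only the cuts that fall in gaps of $D'$. Other cuts do not separate $\mathbf z$ from any point of $D'$. Given that a cut is counted, it selects a surviving gap of $D'$ with probability proportional to its length. The counted cuts thus follow the one-dimensional process on $D'$. ∎

We also use the elementary bound
$$\sum_{i=0}^M\frac1{t+i}\ge\ln\frac Mt\qquad(t>0). \tag{8}$$

**Lower bounds.** Take a chain attaining speed $v$ with constant $C$, and set $c=e^{-21-C}/40$. Use its first $m=\lfloor n/4\rfloor$ gaps as the first gaps of $D$. Let the gaps between a normal point and an anomaly equal $\theta\mathbf 1$, and let all other gaps equal $\mathbf 1$. In the marginal single case take $\theta=cn^{1-1/v}$. In the other two cases take $\theta$ as in Theorem 4.5.

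For large $n$, we have $1\le\theta\le n$ and $m\ge n/5$. In the clustered case we also have $\theta\ge n_1$. The gaps after the first $m$ have total length at most $4n$ in each coordinate. Lemma B.1(i) gives
$$\bar h(\mathbf x_0)\le(\ln n)/v+21+C.$$

Apply Lemma B.1(ii) with $D'$ consisting of $\mathbf x_m$ and all later points. Each gap $\theta\mathbf 1$ adjoins a run of at least $n/5$ normal gaps of $D'$. By (1) and (8):

- A marginal single anomaly has depth at least $\ln(n/(5\theta))$.
- A central single anomaly has depth at least $2\ln(n/(5\theta))$.
- The middle point of a cluster of $n_1=2q+1$ anomalies has depth at least
$$2H_q+\ln\frac n{5(\theta+q)}\ge\ln\frac{n_1^2n}{40\theta}.$$

For the chosen values of $\theta$, each bound is at least $(\ln n)/v+21+C$, so detection fails. This proves Theorem 4.5 and the lower bound in Theorem 4.2.

**Upper bound.** Fix $0<\epsilon<1/\bar v$, and let $\theta\ge n^{1-1/\bar v+\epsilon}$. Lemma 3.1 gives $\bar h(\mathbf a)\le(1/\bar v-\epsilon)\ln n+O(1)$. For large $n$, this is below every normal depth by Theorem 3.4.

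Thus $1-1/v\le\alpha\le1-1/\bar v$. Substituting the speeds of Theorem 3.3 gives the stated estimates. ∎

### B.3 Proof of Theorem 4.3

**Sufficiency.** Let $\theta\ge4nU$. Lemma 3.1 gives $\bar h(\mathbf a)\le5/4$. With probability at least $4/5$, the first cut removes only the anomaly. Every normal depth is therefore at least $9/5$.

**Necessity.** Let $Q=\lfloor(n/(2d+2))^{1/3}\rfloor$ and $m=(d+1)Q^3$. For $n$ large in terms of $d$, and every $\kappa\ge\sqrt n$,
$$Q\ge d+1,\qquad\frac{(d+1)Q}\kappa\le\frac12,\qquad Q^3\ge\frac n{4d+4},\qquad m\le\min\{n/2,\,Q^4\}.$$
Take the first $m$ gaps from the construction in Appendix A.3, and let the other $n-m$ gaps equal $\kappa\mathbf 1$. Put $\mathbf a=\mathbf x_n+\theta\mathbf 1$ with $\theta=\frac12e^{-9d-33}\kappa n$.

By (3), $h_k\le d+25$ for $k<m$. Each coordinate owns a block of $Q^3$ gaps among the first $m$, and its whole range is at most $2\kappa n$. Lemma B.1(i) applies with $\rho=8d+8$ and gives $\bar h(\mathbf x_0)\le9d+33$.

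For large $n$ we have $\theta\ge\kappa$. Lemma B.1(ii) and (8) then give $\bar h(\mathbf a)\ge\ln(\kappa n/(2\theta))=9d+33$, so detection fails. ∎

### B.4 Proof of Proposition 4.4

The $i$-th nearest neighbor of a normal point lies within $L_1$ distance $idU$. Every normal score is thus at most $d(k+1)U/2$, while the score of the anomaly is at least $d\theta$. ∎

## C Proof of Proposition 5.1

**The anomaly.** Let $\theta=n^\beta$. Until a cut is made at a negative value, the node of $\mathbf a$ contains the origin, and all $d$ coordinates are eligible. Let $y_j$ be $\theta$ plus the largest $k\ge0$ such that $k\mathbf e_j$ is in the node. Initially $y_j\ge m$, and only cuts in coordinate $j$ change $y_j$.

The $j$-range has length at least $y_j$. A cut in coordinate $j$ therefore lies at distance at least $Wy_j$ from $\mathbf a$, where $W$ is an independent uniform variable on $[0,1]$. If $Wy_j>\theta$, the cut is positive and
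$$y_j'\ge\min\{y_j,\,Wy_j-1\}\ge(1-1/\theta)Wy_j.$$
Hence $\mathbf a$ survives $t$ steps whenever $m(1-1/\theta)^tP_j>\theta$ for all $j$. Here $P_j$ is the product of the variables $W$ assigned to coordinate $j$ in the first $t$ steps.

Fix $\epsilon\in(0,1)$, and take $t=\lfloor(1-\epsilon)d\ln(m/\theta)\rfloor$. By the law of large numbers, $\ln(1/P_j)/\ln(m/\theta)\to1-\epsilon$ in probability. Also $(1-1/\theta)^t\to1$. So $\mathbf a$ survives with probability $1-o(1)$. Letting $\epsilon\to0$ gives the first bound.

**The diagonal points.** Fix $k>m$. The normal diagonal points in the node of $k\mathbf 1$ are $p\mathbf 1,\dots,q\mathbf 1$ for some $p\le k\le q$. Given that a cut falls in $(p,q)$, it is uniform there, whichever coordinate it uses. By (1), the expected number of such cuts is $H_k+H_{n-k}\le2\ln n+2$.

No cut falls above $q$, because $q>m$. If $p=0$, a cut below $p$ removes the anomaly, and this happens at most once. If $p>0$, consider the last cut that raised $p$, say in coordinate $j$. Apart from normal diagonal points, it kept only points $i\mathbf e_j$ with $i\ge p$. A cut below $p$ must then use another coordinate, and it removes all of these points. So this also happens at most once, and $\bar h(k\mathbf 1)\le2\ln n+4$. ∎
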